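# The Functional Sum-Product Algorithm with Discrete Symbols: Grid-Independent Convergence up to Exponential Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional sum-product algorithm (FSPA) assigns one node to each unknown waveform. For Gaussian waveforms, it converges at a grid-independent rate if the model is walk-summable. We prove such a theorem for waveforms that carry finitely or infinitely many binary symbols. Let $\varepsilon$ be the signal-to-noise ratio per symbol, and let the load $M$ count the symbols of a waveform that effectively overlap any one of them. If each observation involves boundedly many users and $\varepsilon\log(2M)$ is below a constant, then walk-summability of the Gaussian model, with a margin $O(\sqrt\varepsilon)$, makes the exact non-Gaussian FSPA converge geometrically in total variation. This holds on every graph and for every received signal, and the beliefs approach the true marginals wherever the graph is locally a tree. Examples show that the threshold on $\varepsilon\log(2M)$ is optimal up to a constant, and that the walk-summability threshold is asymptotically exact. The main tool is a dimension-free, two-sided comparison between the posterior precision of binary symbols and that of Gaussian ones.

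## I. Introduction

The sum-product algorithm [1] computes marginals by exchanging local messages on a factor graph. Ranasinghe and Abreu [2] extended it to variables that are functions, such as the waveforms in a multi-user channel. For Gaussian priors, they showed that the walk-summability condition $\rho(\mathbf N)<1$ of [3], with $\mathbf N$ built from operator norms, bounds the number of iterations however finely the functions are resolved.

Communication waveforms carry discrete symbols, a case left open in [2]. Their messages have no Gaussian parametrization, and their posterior can undergo a phase transition as the number $K$ of symbols grows. Does walk-summability still bound the number of iterations independently of $K$? We show that it does exactly as long as the signal-to-noise ratio (SNR) per symbol, times the logarithm of the load, is small, up to a constant factor in this threshold.

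Earlier convergence conditions for discrete variables [4]–[6] measure a coupling by the dynamic range of its factor, which can grow with $K$ at fixed gain and energy. Continuous-state analyses assume contractivity [7], and results on sparse spreading [8], [9] concern scalar symbols in random large-system limits. The symbol posterior is also an Ising model. Dimension-free estimates are known for it when the interaction has spectral width below one [10], [11], with consequences for locality [12] and extensions to low-rank perturbations [13], [14]. The recent criteria of Wang [15] and of Guo, Spielman and Zhang [16] use the entrywise hyperbolic tangent of the interaction. With $\varepsilon$ the SNR per symbol, the latter guarantees loads of order $\varepsilon^{-3}$. That Gaussian noise hides discreteness is familiar from lattice smoothing [17], but the noise required there grows with the logarithm of the dimension, which is infinite for a function.

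This article makes three contributions.

1. In every dimension, binary symbols have a nearly Gaussian posterior precision up to loads $e^{\Omega(1/\varepsilon)}$ (Section III).
2. In that range, walk-summability implies grid-independent convergence of the exact FSPA, and accuracy on locally tree-like graphs (Section IV). This is the main result.
3. Convergence can fail at load $e^{5/\varepsilon}$ with $\rho(\mathbf N)$ arbitrarily small, and at vanishing symbol SNR with $\rho(\mathbf N)$ arbitrarily close to one (Section V).

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_P^2\triangleq v^\top Pv$, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|_{\rm TV}$ is the largest difference in the probability of an event. The identity is $\mathbf I$, the $k$-th unit vector is $e_k$, the spectral radius is $\rho(\cdot)$, and $X_{-k}$ is $X$ without the index $k$. Constants in $O(\cdot)$ are absolute.

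## II. Functional Factor Graphs with Discrete Symbols

### A. The Model and the FSPA

User $i\in\{1,\dots,I\}$ transmits $x_i(t)=\sum_{k=1}^K\zeta_{i,k}p_{i,k}(t)$, with $K\le\infty$, arbitrary pulses $p_{i,k}$, and independent uniform symbols $\zeta_{i,k}\in\{\pm1\}$. Square QAM is included, as each real component is a weighted sum of such symbols. The receiver takes finitely many linear observations in white Gaussian noise,
$$y=\textstyle\sum_iA_i\zeta_i+w,\qquad w\sim\mathcal N(0,\mathbf I).\tag{1}$$
The $k$-th column $a_{i,k}$ of $A_i$ is the received version of $p_{i,k}$. As in [2], the energy $\mathcal E\triangleq\sum_{i,k}\|a_{i,k}\|^2$ is finite.

Put $Q_{ij}\triangleq A_i^\top A_j$ and $h_i\triangleq A_i^\top y$. Relative to the prior, the posterior is proportional to the product of the factors
$$f_i=e^{h_i^\top\zeta_i-\frac12\|A_i\zeta_i\|^2},\qquad f_{ij}=e^{-(A_i\zeta_i)^\top A_j\zeta_j},\tag{2}$$
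one for each user and one for each pair. The neighbors of $i$ are $\partial i\triangleq\{j\ne i:Q_{ij}\ne0\}$. Starting from the unit messages $\mu^0_{j\to i}=1$, the FSPA computes the prior averages
$$\mu^{\ell+1}_{j\to i}(\zeta_i)\propto\mathbb E_{\zeta_j}\Big\{f_{ij}\,f_j\prod_{j'\in\partial j\setminus\{i\}}\mu^\ell_{j'\to j}(\zeta_j)\Big\}.\tag{3}$$
The belief $b_i^\ell$ has density proportional to $f_i\prod_{j\in\partial i}\mu^\ell_{j\to i}$ relative to the prior. It is the root marginal of the computation tree of depth $\ell$ [18].

### B. Symbol SNR, Load and Walk-Summability

A matrix $A$ with columns $a_k$ has *symbol SNR* $\varepsilon$ and *load* $M\ge1$ if
$$\|a_k\|^2\le\varepsilon,\qquad\textstyle\sum_l(a_k^\top a_l)^2\le M\varepsilon^2\quad\text{for all }k.\tag{4}$$
Orthogonal pulses have $M=1$. One can always take $M=\max\{1,\|A\|^2/\varepsilon\}$, so the load is finite for $K=\infty$.

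We assume that every $A_i$ satisfies (4), and that each row in (1) involves at most $\kappa$ users. For $0<\theta\le1$, let
$$P_i\triangleq\theta\mathbf I+Q_{ii},\qquad[\mathbf N_\theta]_{ij}\triangleq\|P_i^{-1/2}Q_{ij}P_j^{-1/2}\|\quad(i\ne j),\tag{5}$$
with zero diagonal. Then $\mathbf N\triangleq\mathbf N_1$ is the matrix of [2] for Gaussian symbols of unit variance, and $\mathbf N_\theta\le\mathbf N/\theta$ entrywise.

### C. Linear Response

We use two standard facts. Let $g$ have a density proportional to $e^{-V}$ on a Euclidean space, where $V$ is smooth and uniformly convex, with bounded derivatives of each order at least two.

First, let $\mathcal L\triangleq-\Delta+\nabla V\cdot\nabla$ and $\mathcal K\triangleq(1+\mathcal L)^{-1}$, acting componentwise. On $L^2$, the operator $\mathcal K$ is self-adjoint, with $0\preceq\mathcal K\preceq1$ and $\mathcal K1=1$. Let $\Phi$ be smooth, with bounded derivatives of each positive order. The Helffer–Sjöstrand representation [19] gives a vector field $\omega\in L^2$ with $(\mathcal L+\nabla^2V)\omega=\nabla\Phi$, such that $\operatorname{Cov}(\Phi,f)=\mathbb E\{\omega^\top\nabla f\}$ whenever $f,\nabla f\in L^2$.

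Second, if $\nabla^2V\succeq\mathbf I$ and $f$ is $\sigma$-Lipschitz, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\sigma^2/2}$ for all real $t$ [20].

**Lemma 1 (Linear response).** *Let $\nu$ be a positive weight on a finite cube, let $\alpha\ge0$, and let $(\zeta,g)$ have a density proportional to*
$$\nu(\zeta)\exp\big(g^\top B\zeta-\tfrac{1+\alpha}2\|g\|^2+s(\xi^\top\zeta+\eta^\top g)\big).\tag{6}$$
*At $s=0$, put $\Sigma(g)\triangleq\operatorname{Cov}(\zeta|g)$, and suppose that $(1+\alpha)\mathbf I-B\Sigma(g)B^\top$ is uniformly positive definite. Then there are $\chi(g),\omega(g)\in L^2$ with*
$$\Sigma(g)^{-1}\chi=\xi+B^\top\omega,\qquad\omega=\mathcal K(\eta+B\chi-\alpha\omega),\tag{7}$$
*such that, for smooth $f(\zeta,g)$ with $f$ and $\nabla_gf$ of at most exponential growth,*
$$\tfrac{\rm d}{{\rm d}s}\mathbb Ef\,\big|_{s=0}=\mathbb E\big\{\omega^\top\nabla_gf+\chi^\top\Sigma(g)^{-1}\operatorname{Cov}(\zeta,f|g)\big\}.\tag{8}$$

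*Proof:* The marginal of $g$ has $\nabla^2V=(1+\alpha)\mathbf I-B\Sigma(g)B^\top$. Take $\Phi=\xi^\top\mathbb E\{\zeta|g\}+\eta^\top g$, whose gradient is $B\Sigma(g)\xi+\eta$. Define $\chi$ by the first equation of (7), so that the equation for $\omega$ becomes the second. With $\bar f\triangleq\mathbb E\{f|g\}$, the derivative in (8) equals $\operatorname{Cov}(\Phi,\bar f)+\mathbb E\{\xi^\top\operatorname{Cov}(\zeta,f|g)\}$. Substituting $\nabla\bar f=\mathbb E\{\nabla_gf|g\}+B\operatorname{Cov}(\zeta,f|g)$ gives the claim. ∎

## III. From Discrete Symbols to Gaussian Precisions

Gaussian symbols with diagonal prior covariance $D$ have posterior precision $Q+D^{-1}$. Binary symbols obey nearly the same formula, with $D$ their posterior variances.

**Theorem 1 (Gaussian precision).** *There are absolute constants $c,C>0$ with the following property. Let $A$ have finitely many columns and satisfy (4) with $\varepsilon\log(2M)\le c$, and put $Q\triangleq A^\top A$. For any field $h$, let $\Sigma$ be the covariance of the law proportional to $e^{h^\top\zeta-\|A\zeta\|^2/2}$ on $\{\pm1\}^K$, and let $D$ be the diagonal of $\Sigma$. Then, with $\delta\triangleq C\sqrt\varepsilon\le\frac12$,*
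$$Q+(1-\delta)D^{-1}\preceq\Sigma^{-1}\preceq Q+(1+\delta)D^{-1}.\tag{9}$$

The error in (9) does not involve $Q$, whose norm may be exponentially large in $1/\varepsilon$. The proof starts from small loads and alternates two steps. Doubling the load multiplies the error by a constant, and adding noise of variance $O(\varepsilon)$ reduces it again. After $\log_2M$ rounds, the noise spent is $O(\varepsilon\log(2M))$.

Throughout this section, we divide $A$ by $\sqrt\varepsilon$, so that $\|a_k\|\le1$ and $\sum_lQ_{kl}^2\le M$. For $T\subseteq\{1,\dots,K\}$ and a noise level $\tau$, consider
$$p(\zeta)\propto\exp\big(h^\top\zeta-\|A\zeta\|^2/(2\tau)\big),\qquad\zeta\in\{\pm1\}^T,\tag{10}$$
with $A$ and $Q$ restricted to $T$. Theorem 1 concerns $\tau=1/\varepsilon$. Write $m\triangleq\mathbb E\zeta$, $D_k\triangleq1-m_k^2$, and
$$R\triangleq\Sigma^{-1}-Q/\tau,\qquad H_k\triangleq h_k-\textstyle\sum_{l\ne k}Q_{kl}\zeta_l/\tau,\qquad F_k\triangleq\mathbb E\cosh^2H_k.$$
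Given $\delta_k\in[0,1)$, call $T$ *$\delta$-good at $\tau$* if, for every $h$,
$$\operatorname{diag}\big((1-\delta_k)/D_k\big)\preceq R\preceq\operatorname{diag}\big((1+\delta_k)F_k\big).\tag{11}$$
A scalar $\delta$ stands for equal entries.

### A. Small Loads

The lower bound in part 3) below is a covariance form of the hyperbolic-tangent criterion of [16]. We include a proof, by the Bochner method of [21], [15], for completeness.

**Lemma 2.** *Let $\tau\ge10$.*

*1) One has $1/D_k\le[\Sigma^{-1}]_{kk}\le F_k$.*

*2) If $T\setminus\{k\}$ is $\delta$-good at $\tau$ for some $\delta$, then $F_k\le e^{4/\tau}/D_k$ and $\|A\Sigma e_k\|\le D_k\|a_k\|$.*

*3) If $\sum_{l\in T\setminus\{k\}}Q_{kl}^2\le M'$ for all $k\in T$, and $\delta\triangleq1/\tau+3M'/\tau^2<1$, then $T$ is $\delta$-good at $\tau$.*

*Proof:* Let $\partial_kf\triangleq\frac12(f|_{\zeta_k=1}-f|_{\zeta_k=-1})$, and $q_{kl}\triangleq Q_{kl}/\tau$.

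For 1), put $s_k\triangleq\frac12\zeta_k(1+e^{-2\zeta_kH_k})$. Summing over $\zeta_k$ gives $\mathbb E\{s_kf\}=\mathbb E\,\partial_kf$ and $\mathbb Es_k^2=F_k$. Hence $\mathbb E\{s(\zeta-m)^\top\}=\mathbf I$, which yields the Cramér–Rao bound $\Sigma^{-1}\preceq\mathbb E\{ss^\top\}$. This proves the upper bound. The lower one holds for every positive definite matrix.

For 2), let $\mathbb E_0$ refer to (10) with $\zeta_k$ set to zero, and put $\Lambda(t)\triangleq\log\mathbb E_0e^{tH_k}$. Tilting by $tH_k$ only changes the field on $T\setminus\{k\}$. As $R\succeq0$ there, the covariance $W_t$ of $A\zeta$ under the tilt satisfies $0\preceq W_t\preceq\tau\mathbf I$, and so $\Lambda''\le1/\tau$.

Let $\lambda+t\bar H$ be the affine function that equals $\Lambda$ at $t=\pm1$. Then $\Lambda(\pm3)\le\lambda\pm3\bar H+4/\tau$ and $D_k=\cosh^{-2}\bar H$. Using $4\cosh^3x=\cosh3x+3\cosh x$, we get
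$$F_k=\mathbb E_0\cosh^3H_k\,/\,\mathbb E_0\cosh H_k\le e^{4/\tau}/D_k.$$
Moreover, $A\Sigma e_k/D_k$ is half the difference between the means of $A\zeta$ given $\zeta_k=\pm1$. It therefore equals $\frac12\int_{-1}^1(\mathbf I-W_t/\tau)a_k\,{\rm d}t$, whose norm is at most $\|a_k\|$.

For the upper bound in 3), let $k\ne l$ and $q=q_{kl}$, so $|q|\le1/10$. Then
$$\mathbb E\{s_ks_l\}=\mathbb E\,\partial_ks_l=\tfrac12\sinh(2q)\,\mathbb E\{e^{-2\zeta_lH_l}e^{-2q\zeta_k\zeta_l}\}.$$
Since $\mathbb Ee^{-2\zeta_lH_l}=1$, this differs from $q$ by at most $3q^2$. Bounding the error matrix by its row sums gives $R\preceq\operatorname{diag}(F_k)+3M'\tau^{-2}\mathbf I$, and $F_k\ge1$.

For the lower bound, fix a vector $z$. The irreducible chain that flips $\zeta_k$ at rate $\frac12e^{-\zeta_kH_k}$ is reversible for $p$. Its Poisson equation thus provides $f$ with
$$z^\top\Sigma^{-1}(\zeta-m)=\textstyle\sum_k\zeta_kU_k,\qquad U_k\triangleq e^{-\zeta_kH_k}\partial_kf.$$
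As $p\,U_k$ does not depend on $\zeta_k$, multiplying by $\zeta_l$ and averaging gives $\mathbb EU=z$.

For $k\ne l$, the product $p\,e^{-\zeta_kH_k-\zeta_lH_l}$ depends on $(\zeta_k,\zeta_l)$ only through a factor $e^{q\zeta_k\zeta_l}$. In addition,
$$(\zeta_k\zeta_l-\tanh q)e^{q\zeta_k\zeta_l}=\frac{\zeta_k\zeta_l}{\cosh q},\qquad\sum_{\zeta_k,\zeta_l}\zeta_k\zeta_l\,\partial_kf\,\partial_lf=4(\partial_k\partial_lf)^2.$$
It follows that $\mathbb E\{\zeta_k\zeta_lU_kU_l\}\ge\tanh(q_{kl})\mathbb E\{U_kU_l\}$. With $|\tanh q-q|\le|q|^3/3$ and $q_{kk}\le1/\tau$, we obtain
$$z^\top\Sigma^{-1}z=\mathbb E\big(\textstyle\sum_k\zeta_kU_k\big)^2\ge\mathbb E\{U^\top QU\}/\tau+(1-\delta)\mathbb E\|U\|^2.$$
The first term is at least $z^\top Qz/\tau$, as $Q\succeq0$. For the second, $z_k=\mathbb E\{\partial_kf/\cosh H_k\}$, $\mathbb EU_k^2=\mathbb E(\partial_kf)^2$ and $\mathbb E\cosh^{-2}H_k\le D_k$. Cauchy–Schwarz then gives $\mathbb EU_k^2\ge z_k^2/D_k$. ∎

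### B. Adding Noise

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $u\ge1$ and $\tau\ge\max\{u,1000\}$. If every subset of $T$ is $\frac14$-good at $\tau$, then, at noise level $\tau+u$ and for every $h$,*
$$\|D^{1/2}RD^{1/2}-\mathbf I\|\le C_1/\sqrt u.$$

*Proof:* Divide $A$ by $\sqrt u$ and the noise levels by $u$. Then $u=1$, $\tau\ge1$ and $\|a_k\|\le\sigma\le1$, where $\sigma$ is the original $u^{-1/2}$. Let $m,D,R$ refer to level $\tau+1$. Fix $z$, put $b\triangleq Rz$, and give $(\zeta,g)$ the density proportional to
$$\exp\big((h+sb)^\top\zeta-\tfrac1{2\tau}\|A\zeta+g-sAz\|^2-\tfrac12\|g\|^2\big).$$

The marginal of $\zeta$ is (10) at level $\tau+1$, with field $h+s\Sigma^{-1}z$. Also, $\mathbb E\{g|\zeta\}=-A(\zeta-sz)/(\tau+1)$. At $s=0$, the derivatives of $\mathbb E\zeta$ and $\mathbb Eg$ are therefore $z$ and $0$.

Given $g$, the symbols follow (10) at level $\tau$, with quantities $m(g),\Sigma(g),D(g),R(g)$. By the hypothesis and Lemma 2,
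$$\tfrac12D(g)^{-1}\preceq R(g)\preceq2D(g)^{-1}.$$
In particular, $A\Sigma(g)A^\top\preceq\tau\mathbf I$, so the marginal of $g$ has $\nabla^2V\succeq\mathbf I$.

*1) An energy bound:* Apply Lemma 1 with $B=-A/\tau$, $\alpha=1/\tau$, $\xi=b+Qz/\tau$ and $\eta=Az/\tau$. With $\psi\triangleq(Az-A\chi-\omega)/\tau$ and $v\triangleq R(g)\chi$, equations (7) read
$$v=b+A^\top\psi,\qquad\omega=\mathcal K\psi.$$
By (8), $\mathbb E\chi=z$ and $\mathbb E\omega=0$, so $\mathbb E\psi=0$. Consequently,
$$\mathbb E\{\chi^\top R(g)\chi\}=z^\top b+\mathbb E\{(Az-\mathcal K\psi-\tau\psi)^\top\psi\}\le z^\top b.$$
The bounds on $R(g)$ turn this into
$$\textstyle\sum_k\mathbb E\{\chi_k^2/D_k(g)\}\le2z^\top b,\qquad\sum_k\mathbb E\{D_k(g)v_k^2\}\le2z^\top b.\tag{12}$$

*2) Flipping one symbol:* Changing $\zeta_k$ from $1$ to $-1$ and $g$ to $g+2a_k$ leaves $A\zeta+g$ unchanged. With $f\triangleq(1+\zeta_k)e^{-2a_k^\top g}$, this gives, for every $s$,
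$$1-\mathbb E\zeta_k=e^{-2(h_k+sb_k)-2\|a_k\|^2}\,\mathbb Ef.$$
At $s=0$, define
$$G_k\triangleq(1+m_k(g))e^{-2a_k^\top g}/\mathbb Ef,\qquad G_k'\triangleq(1+m_k)e^{-2a_k^\top g}/\mathbb Ef,$$
so that $\mathbb EG_k=1$. Logarithmic differentiation and (8) yield
$$-\frac{z_k}{1-m_k}=-2b_k-2\mathbb E\{a_k^\top\omega\,G_k\}+\frac{\mathbb E\{\chi_kG_k'\}}{1+m_k}.$$
Now use $\mathbb E\omega=0$, $\mathbb E\chi_k=z_k$, $a_k^\top\omega=\mathcal Kv_k-b_k$ and the self-adjointness of $\mathcal K$. The result is
$$b_k-\frac{z_k}{D_k}=-\mathbb E\{v_k\,\mathcal K(G_k-1)\}+\frac{1-m_k}{2D_k}\,\mathbb E\{\chi_k(G_k'-1)\}.\tag{13}$$

*3) Bounding the error:* By Lemma 2, $\|\nabla m_k(g)\|=\|A\Sigma(g)e_k\|/\tau\le\sigma D_k(g)$. Hence $\log(1\pm m_k(g))$ are $2\sigma$-Lipschitz.

The three functions $G_k$ and $(1\pm m_k(g))/(1\pm m_k)$ thus have mean one and $4\sigma$-Lipschitz logarithms. By Jensen's inequality and concentration, these logarithms have means $O(\sigma^2)$ and sub-Gaussian fluctuations of size $O(\sigma)$. The same then holds for the logarithms of $G_k'$ and $D_k(g)/D_k$, which are a quotient and a product of those functions. Therefore,
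$$\|G_k-1\|_4+\|G_k'-1\|_4=O(\sigma),\qquad\|(D_k(g)/D_k)^{\pm1/2}\|_4=O(1).$$

The Markov operator $\mathcal K$ contracts $L^4$. Hölder's inequality with exponents $(2,4,4)$, applied to (13), gives
$$D_k^{1/2}\,|b_k-z_k/D_k|\le O(\sigma)\big(\|D_k(g)^{1/2}v_k\|_2+\|D_k(g)^{-1/2}\chi_k\|_2\big).$$
Squaring and summing with (12), we get $\|D^{1/2}b-D^{-1/2}z\|^2\le O(\sigma^2)\,z^\top b$.

Finally, let $D^{-1/2}z$ be a unit eigenvector of $D^{1/2}RD^{1/2}$ with eigenvalue $\lambda$. Then $(\lambda-1)^2\le O(\sigma^2)\lambda$, and so $|\lambda-1|=O(\sigma)$. ∎

### C. Doubling the Load

We now condition on symbols one at a time, as in the trickle-down method [22], [23]. Conditioning on a random half would leave some regions fully loaded once $K$ is large. To remove this dependence on $K$, we condition on a symbol only while it belongs to an overloaded group.

Let $L\triangleq\lceil\log_2M\rceil$. For $1\le l\le K$ and integers $d\ge0$, define groups and their capacities by
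$$E_{l,d}\triangleq\{k\ne l:2^{-d-1}<Q_{kl}^2\le2^{-d}\},\qquad n_{l,d}\triangleq\lceil|E_{l,d}|/M\rceil+2d+L+2.$$
The load bound gives $\sum_d2^{-d}|E_{l,d}|\le2M$. By symmetry of $Q$, each symbol lies in at most $2^{d+1}M$ groups of class $d$.

Call $T$ *$j$-sparse* if $|T\cap E_{l,d}|\le2^jn_{l,d}$ for all $l$ and $d$. This property passes to subsets, and every set is $L$-sparse. For a $0$-sparse set,
$$\textstyle\sum_{l\in T\setminus\{k\}}Q_{kl}^2\le\sum_d2^{-d}n_{k,d}\le2L+12.\tag{14}$$

**Lemma 4.** *Let $\tau\ge1000$ and $\delta_0\triangleq1/200$. If all $j$-sparse sets are $\delta_0$-good at $\tau$, then all $(j+1)$-sparse sets are $\frac14$-good at $\tau$.*

*Proof:* Call $l\in T$ *active* in $T$ if it lies in a group that violates $j$-sparsity of $T$. Let $T$ be $(j+1)$-sparse.

*1) Choosing the tolerances:* Form a random subset of $T$ by keeping $l$, and keeping each other element independently with probability $x$. Let $\pi_l(T,x)$ be the probability that $l$ is active in this subset, and put
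$$\varphi_l(T)\triangleq1+\int_0^1\pi_l(T,x)\,x^{-2}\,{\rm d}x.$$

Consider a group of class $d$ that contains $l$, and let $n\ge2d+L+2$ be $2^j$ times its capacity. It has at most $2n$ elements in $T$, so it is violated with probability at most $\binom{2n}nx^n\le(4x)^n$. For $x\le\frac18$, this is at most $2^{-n}(8x)^2$. A union bound gives
$$\pi_l(T,x)\le64x^2\textstyle\sum_d2^{d+1}M\,2^{-2d-L-2}\le64x^2.$$
Hence $1\le\varphi_l(T)\le1+8+7=16$.

The probability $\pi_l$ is multilinear in the individual retention probabilities. This gives Russo's formula,
$$\textstyle\sum_{k\in T\setminus\{l\}}\big(\pi_l(T,x)-\pi_l(T\setminus\{k\},x)\big)=x\,\partial_x\pi_l(T,x).$$
Let $\mathcal A$ be the set of active elements of $T$. Terms with $k\notin\mathcal A$ vanish. If $l\notin\mathcal A$, then $\pi_l\equiv0$, and otherwise $\pi_l(T,1)=1$. Integration by parts thus shows that
$$\sum_{k\in\mathcal A\setminus\{l\}}\big(\varphi_l(T)-\varphi_l(T\setminus\{k\})\big)=\begin{cases}\varphi_l(T),&l\in\mathcal A,\\0,&l\notin\mathcal A.\end{cases}\tag{15}$$

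We prove, by induction on $|T|$, that $T$ is good with
$$\delta_l(T)\triangleq\delta_0(2\varphi_l(T)-1)<\tfrac14.$$
If $\mathcal A$ is empty, this is the hypothesis. Otherwise $|\mathcal A|\ge3$, as all capacities are at least two.

*2) Conditioning on one symbol:* A superscript $(k)$ denotes quantities of the model on $T\setminus\{k\}$ obtained by conditioning on $\zeta_k$. As $\zeta_k$ is binary, $\mathbb E\{\zeta|\zeta_k\}$ is affine in $\zeta_k$. The law of total covariance and the Schur complement formula then give
$$[\Sigma^{-1}]_{-k}=(\mathbb E\Sigma^{(k)})^{-1}.$$
Moreover, $\mathbb ED_l^{(k)}\le D_l$ and $\mathbb EF_l^{(k)}=F_l$.

On positive definite matrices, $Y\mapsto Y^{-1}$ is convex. The map $Y\mapsto(Q/\tau+Y^{-1})^{-1}$ is increasing and concave, since its quadratic form at $z$ is $\min_v\{\tau\|v\|^2+\|z-A^\top v\|_Y^2\}$. Jensen's inequality and the induction hypothesis therefore yield
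$$\operatorname{diag}\Big(\frac{1-\delta_l(T\setminus\{k\})}{D_l}\Big)\preceq R_{-k}\preceq\operatorname{diag}\big((1+\delta_l(T\setminus\{k\}))F_l\big).$$

For the lower bound in (11), let $X\triangleq R-\operatorname{diag}((1-\delta_l(T))/D_l)$ and $W_l\triangleq1/D_l$. For the upper bound, let $X\triangleq\operatorname{diag}((1+\delta_l(T))F_l)-R$ and $W_l\triangleq F_l$. In both cases,
$$X_{-k}\succeq2\delta_0\operatorname{diag}\big(W_l(\varphi_l(T)-\varphi_l(T\setminus\{k\}))\big).\tag{16}$$
Parts 1) and 2) of Lemma 2, with $0\le Q_{kk}\le1$, also give
$$X_{kk}\le(\delta_k(T)+5/\tau)W_k\le2\delta_0\varphi_k(T)W_k.\tag{17}$$

*3) From the minors to the matrix:* Let $w$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. Then
$$w_{-k}^\top X_{-k}w_{-k}=\lambda(1-2w_k^2)+w_k^2X_{kk}.$$
Summing over $k\in\mathcal A$ and using (15)–(17), we get
$$\lambda\Big(|\mathcal A|-2\sum_{k\in\mathcal A}w_k^2\Big)\ge\sum_{l\in\mathcal A}w_l^2\big(2\delta_0\varphi_l(T)W_l-X_{ll}\big)\ge0.$$
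As $|\mathcal A|\ge3$, this forces $\lambda\ge0$. Thus $X\succeq0$ in both cases, which is (11). ∎

### D. Proof of Theorem 1

Let $\tau=1/\varepsilon$, $u_0\triangleq\max\{1,(C_1/\delta_0)^2\}$ and $\tau_j\triangleq\tau/2-(L-j)u_0$ for $0\le j\le L$. If $c$ is small enough, then
$$\tau_0\ge\tau/4\ge\max\{u_0,1000\},\qquad1/\tau_0+3(2L+12)/\tau_0^2\le\delta_0.$$
By (14) and Lemma 2, all $0$-sparse sets are $\delta_0$-good at $\tau_0$.

Suppose that all $j$-sparse sets are $\delta_0$-good at $\tau_j$. Lemma 4 makes all $(j+1)$-sparse sets $\frac14$-good at $\tau_j$. Lemma 3 with $u=u_0$, together with $1/D_k\le F_k$, makes them $\delta_0$-good at $\tau_{j+1}$.

All sets are therefore $\delta_0$-good at $\tau_L=\tau/2$. A last use of Lemma 3, with $u=\tau/2$, gives (9) with $C=\sqrt2\,C_1$. Decreasing $c$ ensures that $\delta\le\frac12$. ∎

## IV. Grid-Independent Convergence and Accuracy

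We return to the model (1), with the constants $c$ and $C$ of Theorem 1.

**Theorem 2 (Convergence with discrete symbols).** *Let $K\le\infty$, $\kappa\varepsilon\log(2M)\le c$ and $\theta\triangleq1-C\sqrt{\kappa\varepsilon}$. Suppose that $r\triangleq\rho(\mathbf N_\theta)<1$, which holds in particular if $\rho(\mathbf N)<\theta$. Then, for every $y$:*

*1) The beliefs of the FSPA converge to probability measures $b_i^\infty$, and, for all $\ell\ge1$,*
$$\Big(\sum_i\|b_i^\ell-b_i^\infty\|_{\rm TV}^2\Big)^{1/2}\le\frac{\kappa\,(\|y\|+\sqrt{\mathcal E})}{(1-r)^2}\,r^\ell.\tag{18}$$

*2) The bound (18) also holds with the exact posterior marginals in place of the $b_i^\infty$, if the sum runs over the users whose neighborhood of radius $\ell$ induces a tree.*

*3) For finite $K$, all positive initial messages lead to the same limits.*

For a given root-mean-square error per user, the number of iterations thus depends only on $r$, $\kappa$ and the energy per user. It does not depend on the number of symbols, observations or users.

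*Proof:* We first let $K$ be finite. Let $\mathcal G$ be a finite computation tree or the user graph itself. Each node $v$ is a copy of a user $i(v)$ and inherits its matrices. The neighbors of $v$ are copies of distinct neighbors of $i(v)$.

Let $\mathbf N_{\mathcal G}$ carry the entries of $\mathbf N_\theta$ on the edges of $\mathcal G$. Distinct walks from $v$ project to distinct walks from $i(v)$. Hence, for any vector $\beta\ge0$ indexed by the users,
$$\textstyle\sum_w[\mathbf N_{\mathcal G}^n]_{vw}\,\beta_{i(w)}\le[\mathbf N_\theta^n\beta]_{i(v)}.\tag{19}$$
In particular, $\rho(\mathbf N_{\mathcal G})\le r$.

*1) Decoupling the nodes:* We use a Gaussian decoupling as in [10], followed by a blockwise Helffer–Sjöstrand estimate in the spirit of [24].

Let $Q^\circ$ have the blocks $Q_{vw}$ on the edges of $\mathcal G$ and zeros elsewhere. Let $P$ and $\Omega$ be block diagonal, with blocks $P_v$ and $\Omega_v\triangleq(\kappa-1)Q_{vv}$. By (5), $-rP\preceq Q^\circ\preceq rP$. Each row of $A_v$ is shared with at most $\kappa-1$ neighbors. Applying $2xx'\le x^2+x'^2$ row by row therefore gives $Q^\circ\preceq\Omega$.

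Put $B\triangleq(\Omega-Q^\circ)^{1/2}$. With arbitrary fields $h_v$, the law on $\mathcal G$ is proportional to
$$e^{\frac12\|B\zeta\|^2}\textstyle\prod_v\exp\big(h_v^\top\zeta_v-\frac\kappa2\|A_v\zeta_v\|^2\big).$$
This is the marginal of $\zeta$ in (6), with $\alpha=0$. Given $g$, the nodes are independent. Theorem 1 for $\sqrt\kappa A_v$, with $D\preceq\mathbf I$, gives
$$\Sigma_v(g)^{-1}\succeq\Omega_v+P_v.\tag{20}$$
Thus $\Sigma(g)^{-1}\succeq B^\top B+(1-r)P$, and Lemma 1 applies.

*2) Response to a change of fields:* Perturb the fields in the direction $\xi=(\xi_v)$, with $\eta=0$. Equations (7) become
$$\Sigma(g)^{-1}\chi=\xi+(\Omega-Q^\circ)\mathcal K\chi.$$
Define nonnegative vectors, indexed by the nodes, through
$$\hat\xi_v\triangleq\|\xi_v\|_{P_v^{-1}},\quad X_v^2\triangleq\mathbb E\|\chi_v\|_{P_v}^2,\quad Y_v^2\triangleq\mathbb E\|\chi_v\|^2_{\Sigma_v(g)^{-1}},\quad Z\triangleq(\mathbf I-\mathbf N_{\mathcal G})^{-1}\hat\xi.$$
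Multiply block $v$ of the equation by $\chi_v^\top$ and average. By (20) and $0\preceq\mathcal K\preceq1$,
$$X_v^2\le Y_v^2-\mathbb E\|\chi_v\|_{\Omega_v}^2\le X_v\big(\hat\xi_v+[\mathbf N_{\mathcal G}X]_v\big).$$
It follows that $X\le\hat\xi+\mathbf N_{\mathcal G}X$, so $X\le Z$ entrywise. As $\Omega_v\preceq(\kappa-1)P_v$, we also get $Y_v^2\le\kappa Z_v^2$.

By (8), the derivative of $\mathbb E\zeta_v$ is $\mathbb E\chi_v$. For an indicator $f$ of an event in $\zeta_v$, we have
$$\|\operatorname{Cov}(\zeta_v,f|g)\|^2_{\Sigma_v(g)^{-1}}\le\operatorname{Var}(f|g)\le\tfrac14,$$
so the derivative of $\mathbb Ef$ is at most $Y_v/2$ in modulus. These bounds hold at all fields and can be integrated. Adding $\xi$ to the fields thus changes
$$\text{the law of }\zeta_v\text{ by at most }\tfrac{\sqrt\kappa}2Z_v,\qquad\mathbb E\zeta_v\text{ by at most }Z_v,\tag{21}$$
in total variation and in $\|\cdot\|_{P_v}$, respectively. Moreover, $\operatorname{Var}(\xi^\top\zeta)=\xi^\top\mathbb E\chi\le\hat\xi^\top Z$, which gives
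$$\operatorname{Cov}(\zeta)\preceq P^{-1}/(1-r).\tag{22}$$

*3) Size of boundary fields:* Now take the true fields $h_i=A_i^\top y$, and put $\hat h_i\triangleq\|h_i\|_{P_i^{-1}}$. The matrix $A_iP_i^{-1}A_i^\top$ is bounded by the projection on the rows of user $i$. Hence $\sum_iA_iP_i^{-1}A_i^\top\preceq\kappa\mathbf I$, and $\|\hat h\|\le\sqrt\kappa\|y\|$.

All means vanish at zero field. By (21) and (19), therefore,
$$\|\mathbb E\zeta_v\|_{P_v}\le[(\mathbf I-\mathbf N_\theta)^{-1}\hat h]_{i(v)}.$$
Let $\xi_v=-\sum_wQ_{vw}\zeta_w$, where $w$ runs over any set of neighbors of $v$. By (22), the variance of $\xi_v$ in the norm $\|\cdot\|_{P_v^{-1}}$ is at most
$$\frac1{1-r}\operatorname{tr}\Big(P_v^{-1}A_v^\top\Big(\sum_wA_wP_w^{-1}A_w^\top\Big)A_v\Big)\le\frac{\kappa\operatorname{tr}Q_{vv}}{\theta(1-r)}.$$
Consequently, $\mathbb E\|\xi_v\|_{P_v^{-1}}\le\beta_{i(v)}$, where
$$\beta_i\triangleq[\mathbf N_\theta(\mathbf I-\mathbf N_\theta)^{-1}\hat h]_i+\sqrt{\frac{\kappa\operatorname{tr}Q_{ii}}{\theta(1-r)}},\qquad\|\beta\|\le\frac{\sqrt\kappa\,(\|y\|+2\sqrt{\mathcal E})}{1-r}.$$
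The last bound uses only $\theta\ge\frac14$.

*4) Comparing depths:* Let $\mathcal G$ be the computation tree of user $i$ with depth $\ell'>\ell$. Condition on all nodes deeper than $\ell$. What remains is the tree of depth $\ell$, with random extra fields $\xi_v$ of the above form at depth $\ell$.

Apply (21) on this smaller tree and average over the conditioning. A walk from the root to depth $\ell$ has length at least $\ell$, so (19) gives
$$\|b_i^\ell-b_i^{\ell'}\|_{\rm TV}\le\tfrac{\sqrt\kappa}2\textstyle\sum_{n\ge\ell}[\mathbf N_\theta^n\beta]_i.\tag{23}$$
Since $\|\mathbf N_\theta\|=r$, the Euclidean norm of the right side over $i$ is at most the bound in (18). This proves 1).

For 2), take the user graph as $\mathcal G$ and condition on the users farther than $\ell$ from $i$. The remaining model is again the tree of depth $\ell$ with boundary fields, and the same estimate applies.

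For 3), other initial messages only alter the factors at the deepest level of a computation tree. After conditioning on the nodes deeper than $\ell$, the boundary fields are bounded by a constant, because $K$ is finite. So (23) holds, with a constant vector $\beta$, between $b_i^\ell$ and the altered belief at any $\ell'>\ell$.

*5) Infinitely many symbols:* Set all columns beyond an index $K'$ to zero. This preserves (4) and does not increase $\kappa$ or $\mathcal E$. Nor does it increase the entries of $\mathbf N_\theta$, which are suprema of $|z^\top Q_{ij}z'|/(\|z\|_{P_i}\|z'\|_{P_j})$. The truncated signals converge almost surely to $A_i\zeta_i$.

Let $S$ be any part of the series $A_i\zeta_i$, with energy $\mathcal E'<1/(2t)$. Gaussian integration and $\cosh x\le e^{x^2/2}$ give $\mathbb Ee^{t\|S\|^2}\le(1-2t\mathcal E')^{-1/2}$. Splitting off finitely many bounded terms shows that $\mathbb Ee^{t\|A_i\zeta_i\|^2}$ is bounded uniformly in $K'$, for every $t>0$.

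On each finite $\mathcal G$, the product of the factors (2) thus converges in $L^1$ of the prior. The messages are almost surely finite and positive, and all marginals converge in total variation. The bounds for each pair $\ell<\ell'$, and for the exact marginals, pass to the limit. ∎

*Remark:* For $\kappa\ge2$, the factor $\kappa$ in the hypothesis can be traded for a margin of about 3 dB. Assume only $2\varepsilon\log(2M)\le c$, let $\theta=\frac12(1-C\sqrt{2\varepsilon})$, and choose $\Omega=P$. Then $Q^\circ\preceq\Omega$ follows from $r<1$. As $\|\zeta_v\|^2$ is constant, (20) follows from Theorem 1 for $\sqrt2A_v$. The rest of the proof is unchanged.

## V. Examples: Multi-User Detection and Its Limits

### A. Two Users per Resource

In the uplink of [2], all users have the same pulses and each resource carries two users. Then $Q_{ij}=[\mathbf H^\top\mathbf H]_{ij}\Gamma$, where $\Gamma\succeq0$ and $\mathbf H$ has two nonzero entries per row. Each norm in (5) is attained at the top eigenvalue of $\Gamma$. Applying $2|xx'|\le x^2+x'^2$ to each row of $\mathbf H$ gives
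$$\rho(\mathbf N_\theta)\le\max_i\frac{\|Q_{ii}\|}{\theta+\|Q_{ii}\|}<1.$$
For this uplink, the single condition $2\varepsilon\log(2M)\le c$ thus guarantees convergence. It allows waveform gains $\|Q_{ii}\|$ that are exponentially large in $1/\varepsilon$.

### B. Both Conditions Are Sharp

Say that the FSPA *stalls* on a family of models if, for every $\ell$, some member and some $\ell'>\ell$ have $\|b_1^\ell-b_1^{\ell'}\|_{\rm TV}\ge\frac13$. If $\|y\|$ and $\mathcal E$ are bounded on the family, stalling excludes any bound of the form (18).

**Theorem 3 (Sharpness).**

*1) For every small enough $\varepsilon$ and every $\rho_0>0$, there is a channel with $I=4$, $\kappa=2$, $\varepsilon\log(2M)\le5$ and $\rho(\mathbf N)\le\rho_0$, on which the FSPA stalls as $y$ ranges over $\|y\|\le1$.*

*2) For every $\rho_0>1$, the FSPA stalls on a sequence of models with $I=\kappa=4$, fixed $y$ and $\mathcal E$, $\rho(\mathbf N)\le\rho_0$ and $\varepsilon\log(2M)\to0$.*

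Part 1) amplifies an exponentially small remnant of discreteness, an effect known from integer-valued fields [25].

*Proof of 1):* Let $M$ be odd. Each user has $n$ groups of $M$ symbols, with group sums $X_1,\dots,X_n$ and average $t\triangleq\frac1n\sum_vX_v\in[-M,M]$. There are three kinds of observations:

- each user has $n$ observations of $\sqrt\varepsilon(X_v-t)$, with received value $0$;
- each user has one observation of $\gamma\sqrt n\,t$, with received value $y_0\in(0,\frac12]$;
- each pair of users has one observation of $\gamma\sqrt n(t_i-t_j)$, with received value $0$.

For symbols in groups $v$ and $v'$, the entry of $Q_{ii}$ is the $(v,v')$ entry of $\varepsilon\mathbf I-(\varepsilon-4\gamma^2)\mathbf 1\mathbf 1^\top/n$. If $4\gamma^2\le\varepsilon$, this matrix has norm at most $\varepsilon$, so (4) holds. Also, $\|Q_{ij}\|=\gamma^2M$, so $\rho(\mathbf N)\le3\gamma^2M$. With $J\triangleq\gamma^2n$, the factors are
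$$f_i=e^{-\frac\varepsilon2\sum_v(X_v-t)^2}\,e^{-2Jt^2+\sqrt Jy_0t},\qquad f_{ij}=e^{Jt_it_j}.$$

*Two phases.* Let $\pi$ be the symmetric law of $t$ under the prior weighted by the first exponential in $f_i$. Adding independent $\mathcal N(0,1/(\varepsilon n))$ noise to $t$ gives a density proportional to $G(x)^n$, where $G(x)\triangleq\mathbb Ee^{-\varepsilon(X_1-x)^2/2}$.

For odd $j$, the ratio $\Pr\{X_1=j\}/\Pr\{X_1=1\}$ lies between $1-j^2/(2M)$ and $1$. Poisson summation gives
$$\sum_{j\text{ odd}}e^{-\varepsilon(j-x)^2/2}=\sqrt{\frac\pi{2\varepsilon}}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(2\varepsilon)}\cos(\pi k(x-1)).$$
Therefore,
$$\frac{G(1)-G(0)}{\Pr\{X_1=1\}}\ge4\sqrt{\frac\pi{2\varepsilon}}\,e^{-\pi^2/(2\varepsilon)}-O(\varepsilon^{-3/2}/M).$$
Let $M$ be the first odd integer above $\varepsilon^{-2}e^{\pi^2/(2\varepsilon)}$. For small $\varepsilon$, we then have $G(1)>G(0)$ and $\varepsilon\log(2M)\le5$.

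By continuity, the density proportional to $G^n$ gives exponentially small mass to some interval $[-2a,2a]$. The added noise is below $a$ in modulus with probability tending to one. Hence $\pi\{|t|<a\}\le e^{-c_1n}$ for some $c_1>0$ and all large $n$.

Choose $\gamma>0$ so small that $4\gamma^2\le\varepsilon$, $3\gamma^2M\le\rho_0$ and $9\gamma^2M^2\le c_1$. By symmetry, all messages of iteration $\ell$ are one function $\mu^\ell(t)$, whose values differ by a factor of at most $e^{2JM^2}$. The laws of $t$ formed with two or three incoming messages thus have densities at most $e^{8JM^2+\sqrt JM}$ relative to $\pi$. Fix $n$ so large that they all give mass at most $0.005$ to $\{|t|<a\}$, and that $\tanh(Ja^2)\ge0.995$.

*Growth of the bias.* Define the bias of a positive function $\mu$ as $(\mu(t)-\mu(-t))/(\mu(t)+\mu(-t))$. Suppose that the bias of $\mu^\ell$ is nonnegative for $t\ge0$, and at least $B_\ell$ for $t\ge a$. Let $t'$ follow the law formed with two incoming messages, and let $o$ be the bias of that law. By (3), the bias of $\mu^{\ell+1}$ at $t\ge0$ is
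$$\mathbb E\{\sinh(Jt|t'|)\,o(|t'|)\}\,/\,\mathbb E\cosh(Jt|t'|)\ge0.$$
Weighting by the hyperbolic cosine can only increase the mass of $\{|t'|\ge a\}$. We may thus take $B_0=0$ and
$$B_{\ell+1}=0.99\tanh\big(2\operatorname{artanh}B_\ell+\sqrt Jy_0a\big).$$

Here $B_1>0$ and $B_{\ell+1}\ge1.98B_\ell/(1+B_\ell^2)$, so eventually $B_\ell\ge0.9$. For every $y_0>0$, late beliefs therefore give $\{t>0\}$ a probability above $0.9$. For fixed $\ell$, however, the belief tends to a symmetric law as $y_0\to0$. This proves stalling. ∎

*Proof of 2):* Four users share one observation of $\sqrt\gamma\sum_it_i$, where $t_i\triangleq K^{-1/2}\sum_k\zeta_{i,k}$, and $y=1$. Then $\varepsilon=\gamma/K$, $M=K$ and $\mathcal E=4\gamma$. Also, $\rho(\mathbf N)=3q$ with $q\triangleq\gamma/(1+\gamma)$. Choose $\gamma$ so that $\frac13<q<\min\{\rho_0/3,8^{-1/2}\}$.

The computation trees have adjacency norm at most $\sqrt8$, so they are normalizable when the $t_i$ are standard Gaussian. For fixed $\ell$ and $K\to\infty$, the law of $t_1$ under $b_1^\ell$ converges weakly to the Gaussian belief. This follows from the central limit theorem. The weights are uniformly integrable, because exponential moments of convex quadratics in the $t_v$ are bounded by their Gaussian values.

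Normalize the Gaussian model to unit diagonal, with potential $h\ne0$. The precision and potential formed with two incoming messages satisfy
$$p_{\ell+1}=1-2q^2/p_\ell,\qquad h_{\ell+1}=h-2qh_\ell/p_\ell,$$
with $p_0=1$ and $h_0=h$. The $p_\ell$ decrease to $\frac12(1+\sqrt{1-8q^2})$, which is below $2q$ since $q>\frac13$.

Put $t^\star\triangleq h/(1+3q)$ and $d_\ell\triangleq h_\ell-(p_\ell+q)t^\star$. Then $d_0\ne0$ and $d_{\ell+1}=-2qd_\ell/p_\ell$, so $|d_\ell|\to\infty$. The Gaussian belief of iteration $\ell+1$ has variance at most $4$ and mean $t^\star-3qd_\ell/(p_\ell-3q^2)$, which diverges.

For each $\ell$, some later Gaussian belief is thus at distance above $\frac12$ from the $\ell$-th. Total variation is lower semicontinuous under weak convergence, so the discrete beliefs are at distance above $\frac13$ for all large $K$. ∎

## VI. Conclusion

The question of Section I has a two-part answer. With boundedly many users per observation, walk-summability controls the exact FSPA for discrete symbols, uniformly in their number, up to loads exponential in the inverse symbol SNR. Beyond such loads, no bound on $\rho(\mathbf N)$ suffices.

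The constant $c$ has not been optimized, and Theorem 2 counts iterations, not the cost of evaluating a message. It covers every received signal, and Theorem 3 shows that such a guarantee cannot ignore the symbol SNR. Convergence for typical signals at high symbol SNR, the regime simulated in [2], remains open.
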